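# The Limits of Algorithmic Ethics: Consistency and Entailment of a Single Agent's Obligations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dominance Act Utilitarianism (DAU) is a deontic logic in which the obligations of a weighted automaton can be specified and model-checked. We study two problems that arise before the automaton is built: whether any design has a given set of obligations at all times, and what follows from those obligations. We consider one agent in discrete, finitely branching time. For discounted-sum automata both problems are undecidable, at every rational discount factor and also when the designer may choose the factor. Conditional obligations whose conditions look two steps ahead suffice. Hence there is no complete effective calculus for entailment, and no computable bound on the size of a design. The problems become decidable if either conditions or discounting are given up. Without conditions, the feasible discount factors form an initial interval with a computable algebraic endpoint. With arbitrary utilities on histories, the full logic is decidable. For minimum and long-run average automata, it is decidable when conditions have finite horizon.

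## 1 Introduction

Rules for autonomous vehicles are usually written before the vehicles are designed. Whoever writes them needs to know whether some controller can have all the stated obligations, and which further obligations every such controller has.

Shea-Blymyer and Abbas [1] proposed Horty's Dominance Act Utilitarianism [2], combined with CTL\*, as a language for such rules. They modeled controllers as weighted *stit automata*, whose executions are valued by minimum, discounted sum or long-run average, and they showed how to model-check a given automaton. They also set the goal of checking consistency and deriving consequences automatically, but the consequences and propagation patterns in [1] are derived by hand. We determine how far that goal can be reached.

An example shows that the way utility is accumulated matters. Consider the rule

> At every moment the car is able to cut in, and it ought not to.

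Suppose an automaton with discount factor $\gamma$ has this rule. Let $D(q)$ be the difference between the best and worst values of executions from state $q$. At each reachable state, the values of one action lie below those of another. So $D(q)>0$, and $D(q)\ge\gamma D(q_0)+\gamma D(q_1)$ for two successors $q_0,q_1$. At a state that minimizes $D$, this gives $\gamma\le 1/2$. No automaton with $\gamma=0.9$ has the rule.

Thus a logic that only compares utilities can impose arithmetic on a finite automaton. We show that it imposes enough arithmetic to simulate computation.

Our contributions, all for one agent, are to:

1. prove that consistency and entailment over discounted automata are undecidable, for each rational discount factor and for a freely chosen one (Theorem 4.1);
2. compute, for unconditional obligations, the exact set of discount factors at which an entailment fails (Theorem 5.1);
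3. decide entailment for full DAU over finitely branching models with arbitrary utilities, which settles every proposed propagation pattern over these models (Theorem 6.1); and
4. decide entailment over minimum and long-run average automata when conditions have finite horizon, as they do in the model checker of [1] (Theorem 6.4).

*Paper Organization.* Section 2 defines the logic and the problems. Section 3 encodes systems of order constraints in DAU, and Section 4 uses them to prove undecidability. Sections 5 and 6 give the decision procedures. Section 7 discusses related work, and Section 8 lists the remaining cases.

## 2 Dominance Act Utilitarianism

*Syntax.* We use the language of [1] with a single agent $\alpha$:
$$A::=\varphi\mid\neg A\mid A\wedge A\mid[\alpha\ cstit:A]\mid[\alpha\ dstit:A]\mid\odot A\mid\odot(A/\varphi)\mid XA .$$
Here $\varphi$ is a CTL\* formula, with $X$ for Next, $\Diamond$ for Eventually and $\exists$ for the path quantifier. The formula $\odot(A/\varphi)$ says that under the *condition* $\varphi$, the agent ought to see to it that $A$. The *unconditional* Ought $\odot A$ is $\odot(A/\mathit{true})$. A condition has *horizon* $\tau$ if it is built from state formulas using Boolean connectives and $X$ nested at most $\tau$ deep.

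*Branching time and choice.* A *frame* is a finitely branching rooted tree of moments without leaves. Moments are labeled by atomic propositions, and the children of each moment are partitioned into *actions*. Histories are branches, and $H_m$ is the set of histories through $m$. We identify an action with the set of histories through its members. A *model* is a frame with a function $\mathit{Value}$ from histories to $\mathbb R$.

Formulas are evaluated at indices $m/h$ with $h\in H_m$, and $|A|_m=\{h\in H_m: m/h\models A\}$. The formula $[\alpha\ cstit:A]$ holds at $m/h$ if the action containing $h$ is included in $|A|_m$. The $dstit$ operator also requires $|A|_m\ne H_m$.

*Optimal actions.* For nonempty sets of reals, write $Z\prec Y$ if $\sup Z\le\inf Y$ and $\inf Z<\sup Y$. This strict partial order is Horty's strict dominance for one agent.

Fix $m$ and $\varphi$. An action $K$ *meets* $\varphi$ if $K\cap|\varphi|_m\neq\emptyset$, and then we put $Z_K=\mathit{Value}(K\cap|\varphi|_m)$. It is *optimal* if no $K'$ meeting $\varphi$ has $Z_K\prec Z_{K'}$. The formula $\odot(A/\varphi)$ holds at $m$ if every optimal action is included in $|A|_m$.

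Every non-optimal action meeting $\varphi$ is dominated by an optimal one. We also use the following direct consequence of the definition, for bounded values.

> $(\ast)$ Let $\theta=\max_K\inf Z_K$. Among the actions attaining this maximum, let $K^*$ have the largest $\sup Z_K$. Then $K^*$ is optimal, and every non-optimal $K$ has $\sup Z_K\le\theta$.

*Stit automata.* A stit automaton is a finite directed graph with an initial state, in which every state has a successor. States carry atomic propositions, and each transition carries an action and a real weight. Its unfolding is a model. A history with weights $w_0,w_1,\dots$ has value $\min_i w_i$, or $\liminf_n\frac1n\sum_{i<n}w_i$, or $\sum_i\gamma^iw_i$ with $0<\gamma<1$. We speak of *minimum*, *average* and *$\gamma$-discounted* automata.

In a discounted automaton, the values of the histories through a moment are an increasing affine image of the values of the executions from its state. We therefore compare actions using the latter.

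*The problems.* A model *has* a formula $\Gamma$ if $\Gamma$ holds at every index. We think of $\Gamma$ as a *rule book*. It is *consistent* over a class of models if some member has it. It *entails* $B$ if every member that has $\Gamma$ also has $B$. Inconsistency is entailment of *false*, and validity is entailment by *true*. Neither the number of states nor the number of actions is bounded in advance.

## 3 Formalizing Order Constraints in DAU

A formula cannot prevent a model from offering several indistinguishable actions, so two Oughts may be witnessed by different actions. The constraints below are chosen to survive this. Each imposes only one lower bound on a given successor.

**Definition 3.1 (Order program).** Fix finitely many predicates, each with an arity $k\ge1$, including a predicate $\mathsf U$ of arity 1. A *term* is an expression $P(y_0;y_1,\dots,y_k)$, whose variables need not be distinct. Under a real assignment, its *gap vector* is $(y_0-y_1,\dots,y_0-y_k)$. An *order program* is a finite set of clauses
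$$P(t;x_1,\dots,x_k)\leftarrow B_1,\dots,B_d\qquad(d\ge1).$$
The head variables always have these names. The body terms $B_j$ may use further variables.

**Definition 3.2 (Solution).** A *$\gamma$-solution* is a finite nonempty graph. Each vertex $v$ has a clause and a real assignment to its variables. For each body term $B_j$, it has a successor $v_j$ whose head predicate is that of $B_j$. Writing $g(v)$ for the gap vector of the head at $v$, we require:

- **(S1)** $g(v)>0$;
- **(S2)** the gap vector of $B_j$ at $v$ is less than $\gamma\, g(v_j)$;
- **(S3)** every cycle contains a vertex with head predicate $\mathsf U$.

Inequalities between vectors hold in every coordinate.

**Proposition 3.3.** *From an order program $\Pi$ one can compute a rule book $\Gamma_\Pi$, with no nested Oughts and with conditions of horizon 2, such that for every $\gamma\in(0,1)$, some $\gamma$-discounted automaton has $\Gamma_\Pi$ iff $\Pi$ has a $\gamma$-solution. An automaton with $n$ states yields a solution with at most $n$ vertices.*

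*Proof.* Introduce an atomic proposition for each clause $C$, each variable name $z$ and each body position $j$. Call the last two kinds *tags*. If $\varphi$ implies $Xa$ and $\varphi'$ implies $Xb$ for distinct tags $a,b$, abbreviate
$$\varphi\lhd\varphi'\ :=\ \odot(Xb\,/\,\varphi\vee\varphi').$$
The rule book is the conjunction of the following.

- **(R1)** No two tags hold together, and no two clause propositions do. For each tag $a$, $\ Xa\to[\alpha\ cstit:Xa]$.
- **(R2)** $\exists\Diamond\bigvee_C C$, and $\Diamond\neg\bigvee\{C:\text{the head predicate of }C\text{ is not }\mathsf U\}$.
- **(R3)** Each $C$ implies $\exists Xz$ for all its variables $z$, and $Xx_i\lhd Xt$ for all its head variables $x_i$. For each body term $B_j=P(y_0;y_1,\dots,y_k)$, it also implies
$$\exists Xj,\qquad X\Big(j\to\bigvee\{C':C'\text{ has head predicate }P\}\Big),$$
$$Xy_0\lhd X(j\wedge Xt),\qquad X(j\wedge Xx_i)\lhd Xy_i\quad(1\le i\le k).$$

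*From an automaton to a solution.* By (R1), an action with a successor tagged $a$ has only such successors. Call it an $a$-action.

Suppose $\varphi\lhd\varphi'$ holds. An action $K$ meeting $\varphi$ does not guarantee $Xb$, so it is dominated by an optimal action $K'$, which is a $b$-action. Hence
$$\text{every }K\text{ meeting }\varphi\text{ has }\mathit{Value}(K\cap|\varphi|)\prec\mathit{Value}(K'\cap|\varphi'|)\text{ for some }K'\text{ meeting }\varphi'.\tag{1}$$

Let $\operatorname{mid}Z=(\inf Z+\sup Z)/2$. Then $Z\prec Y$ implies $\operatorname{mid}Z<\operatorname{mid}Y$. Take as vertices the reachable states labeled by a clause, of which there is at least one by (R2). At such a state $q$, assign to the variable $z$ the number
$$z(q)=\max\{\operatorname{mid}\mathit{Value}(K):K\text{ is a }z\text{-action at }q\}.$$
Then (S1) follows from (1).

Consider $B_j=P(y_0;y_1,\dots,y_k)$, and let $K$ attain $y_0(q)$. By (1), there is a $j$-action $K'$ with $\mathit{Value}(K)\prec\mathit{Value}(K'\cap|XXt|)$. The right side is a finite union of sets $w+\gamma\,\mathit{Value}(K'')$, where $w$ is the weight of a transition $q\to q'$ in $K'$ and $K''$ is a $t$-action at $q'$. Choose the member with the largest supremum. It still dominates $\mathit{Value}(K)$, so for the corresponding $q'$ and $w$,
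$$y_0(q)<w+\gamma\,t(q').$$
Let $q'$ be the successor for $B_j$. By (R3), $q'$ has an $x_i$-action, so $K'$ meets $X(j\wedge Xx_i)$. Applying (1) to this same $K'$ gives
$$w+\gamma\,x_i(q')\le y_i(q)\qquad(1\le i\le k).$$
Subtracting yields (S2). A cycle violating (S3) would give a history violating (R2).

*From a solution to an automaton.* For each vertex $v$ and body position $j$, take a state $(v,j)$ labeled by the clause of $v$ and the tag $j$. For one vertex $v_0$, add an initial state $(v_0,0)$ labeled only by its clause. Add a state $z$, tagged $z$, for each variable name, and unlabeled states $o_1,\dots,o_L$. Every transition is its own action.

From $(v,\cdot)$ there is a transition to $z$, of weight $z(v)$, for each variable of the clause. For each $B_j=P(y_0;y_1,\dots,y_k)$ there is a transition to $(v_j,j)$, whose weight $w$ satisfies
$$y_0(v)-\gamma\,t(v_j)<w<\min_{i\ge1}\big(y_i(v)-\gamma\,x_i(v_j)\big).$$
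Such a $w$ exists by (S2). Finally, add transitions $z\to o_1\to\dots\to o_L\to(v_0,0)$ of weight 0.

As $L\to\infty$, the values of executions from $(v,\cdot)$ satisfying $Xz$ tend uniformly to $z(v)$. Those satisfying $X(j\wedge Xz)$ tend uniformly to $w+\gamma z(v_j)$. The finitely many comparisons in (R3) are strict in the limit, so they hold for large $L$. The remaining rules hold by construction and (S3). ∎

## 4 Undecidability for Discounted Automata

**Theorem 4.1.** *Fix a rational $\gamma\in(0,1)$. The halting problem many-one reduces to consistency over $\gamma$-discounted automata. It also reduces to consistency over all discounted automata, with the discount factor unconstrained in $(0,1)$. Both statements hold for rule books with no nested Oughts and with conditions of horizon 2.*

We use the emptiness problem for probabilistic automata [3, 4], in the form given in [5, Theorem 1]. An instance consists of finitely many rational row-stochastic $n\times n$ matrices $P_a$ and a vector $\chi\in\{0,1\}^n$. It is *positive* if $(P\chi)_1>1/2$ for some product $P$ of the matrices. The halting problem many-one reduces to positivity. With $\delta=\frac12\mathbf 1-\chi$, an instance is positive iff $(P\delta)_1<0$ for some product $P$.

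The reduction obtains a unit of length from the finiteness of a solution. It uses the unit to compute averages, and averages to apply stochastic matrices.

Put $\beta=1/\gamma$. Since $\gamma$ is rational, we can choose positive integers $s,c,f$ with
$$c=\gamma s,\qquad f-c=\gamma f,\qquad s-c>2\beta .$$

### 4.1 A unit of length

Every vertex of a solution has a successor, so by (S3) there is a $\mathsf U$-vertex. Rescale all assignments so that the largest head gap of a $\mathsf U$-vertex is $\beta$, and call the solution *normalized*. By (S2), every body term $\mathsf U(y;x)$ then satisfies $y<x+1$.

To construct solutions, we define inductively when a term, under an assignment, is *supported*.

- A $\mathsf U$-term is supported if its gap is less than 1.
- Any other term, with gap vector $e$, is supported if some clause for its predicate has an assignment with head gap vector $g>0$, with $e<\gamma g$, and with all body terms supported.

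For each predicate, the supported gap vectors form an open, downward closed set.

Suppose a $\mathsf U$-clause has an assignment with head gap $\beta$ and a supported body. Then there is a $\gamma$-solution: take the finite tree witnessing support, and make its root the successor of every $\mathsf U$-term.

For an integer $d\ge1$, let $[y<x+d]$ abbreviate the terms
$$\mathsf U(z_1;x),\ \mathsf U(z_2;z_1),\ \dots,\ \mathsf U(y;z_{d-1}),$$
with fresh variables $z_i$. In a normalized solution they imply $y<x+d$. Conversely, if $y<x+d$, equally spaced $z_i$ make them all supported.

### 4.2 Averages

Let $N\ge1$ be an integer, to be fixed later. The predicate $\mathsf{Avg}$ has arity $N$ and the clauses
$$\mathsf{Avg}(t;\bar x)\leftarrow[t<x_i+s]_{i\le N},\tag{2}$$
$$\mathsf{Avg}(t;\bar x)\leftarrow[y_i<x_i+d_i]_{i\le N},\ \mathsf{Avg}(t;\bar y).\tag{3}$$
There is one clause (3) for each vector $d$ of positive integers with mean $s-c$.

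**Lemma 4.2.**

*(a) In a normalized solution, every body term $\mathsf{Avg}(y;\bar x)$ satisfies $y<\operatorname{mean}(\bar x)+c$.*

*(b) If this inequality holds and every $x_i$ is within 1 of $\operatorname{mean}(\bar x)$, then the term is supported.*

*Proof.* (a) We show that the head gaps of every $\mathsf{Avg}$-vertex have mean less than $s$. The claim then follows from (S2) and $\gamma s=c$.

By (S3) these vertices form an acyclic graph, so we may use induction. Clause (2) gives the bound directly. For clause (3), the induction hypothesis and (S2) give $t-\operatorname{mean}(\bar y)<c$. Hence $t-\operatorname{mean}(\bar x)<c+(s-c)=s$.

(b) Let $e$ be the gap vector, and call $\sigma=c-\operatorname{mean}(e)>0$ its slack. If $\sigma>1$, then every $e_i$ is less than $\gamma s$. We use clause (2) with all head gaps slightly below $s$.

Otherwise take head gaps $g=\beta e+\varepsilon\mathbf 1$ for a small $\varepsilon>0$. They are positive, since $\beta e_i\ge\beta(c-2)=s-2\beta$. The numbers
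$$a_i=g_i-\operatorname{mean}(g)+s-c$$
are at least $s-c-\beta>1$, and their sum is the integer $N(s-c)$. Round each up or down to an integer $d_i$, preserving the sum. Use clause (3) with $y_i=x_i+d_i-\varepsilon$.

The bracketed terms can be supported. The new $\mathsf{Avg}$-term has gaps $g_i-d_i+\varepsilon$. These differ from their mean by $a_i-d_i$, hence by less than 1. Their mean is
$$\beta(c-\sigma)+2\varepsilon-(s-c)=c-(\beta\sigma-2\varepsilon).$$
For small $\varepsilon$, the new slack is at least $\frac{1+\beta}2\sigma$. After finitely many repetitions it exceeds 1. ∎

We obtain two further abbreviations.

- For a probability vector $\pi$ with entries in $\frac1N\mathbb Z$, let $[y<\pi\cdot\bar x+c]$ be the $\mathsf{Avg}$-term with first argument $y$ in which $x_i$ occurs $N\pi_i$ times.
- For a non-integer $\kappa\in\frac1N\mathbb Z$ with $\kappa\ge c+1$, let $[y<x+\kappa]$ be $[z_i<x+d_i]_{i\le N},\ \mathsf{Avg}(y;\bar z)$. Here the $z_i$ are fresh, and the integers $d_i\in\{\lfloor\kappa-c\rfloor,\lceil\kappa-c\rceil\}$ have mean $\kappa-c$.

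By Lemma 4.2, each abbreviation implies its inequality in a normalized solution. Conversely, suppose the inequality holds. The first is then supported, provided the $x_i$ lie in an interval of length 1. The second is supported by taking each $z_i$ just below $x+d_i$.

### 4.3 The reduction

Given an instance, define
$$\hat P_a=\begin{pmatrix}\gamma P_a&(1-\gamma)\mathbf 1\\0&1\end{pmatrix}.$$
This matrix is stochastic, and $\hat P_a(u,0)=\gamma\,(P_au,0)$ for $u\in\mathbb R^n$. Choose $J\ge2$ so large that every entry of
$$\kappa=\beta^J\mathbf 1-\gamma\big(f\mathbf 1+(\delta,0)\big)$$
is at least $c+1$. Let $N$ be a common denominator of the entries of $\kappa$ and of the $\hat P_a$.

Besides $\mathsf{Avg}$, the program $\Pi$ has predicates $\mathsf W_1=\mathsf U,\mathsf W_2,\dots,\mathsf W_J$ of arity 1 and $\mathsf{Run}$ of arity $n+1$. Its clauses are (2), (3) and
$$\mathsf W_i(t;x_1)\leftarrow\mathsf W_{i+1}(t;x_1)\qquad(i<J),\tag{4}$$
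$$\mathsf W_J(t;x_1)\leftarrow[y_i<x_1+\kappa_i]_{i\le n+1},\ \mathsf{Run}(t;\bar y),\tag{5}$$
$$\mathsf{Run}(t;\bar x)\leftarrow[y_i<(\hat P_a\bar x)_i+c]_{i\le n+1},\ \mathsf{Run}(t;\bar y)\qquad(\text{each }a),\tag{6}$$
$$\mathsf{Run}(t;\bar x)\leftarrow[t<x_1+f].\tag{7}$$

**Proposition 4.3.** *$\Pi$ has a $\gamma$-solution iff the instance is positive.*

*Proof.* Take a normalized solution, and start at a $\mathsf U$-vertex with gap $\beta$. Clauses (4) lead to a $\mathsf W_J$-vertex with gap greater than $\beta^J$. Clause (5) then leads to a $\mathsf{Run}$-vertex whose head gaps satisfy $g-f\mathbf 1>(\delta,0)$.

At a vertex using (6), the next $\mathsf{Run}$-vertex has head gaps $g'>\beta(\hat P_ag-c\mathbf 1)$. Since $\beta(f-c)=f$, this says
$$g'-f\mathbf 1>\beta\hat P_a(g-f\mathbf 1).$$
The matrices are nonnegative. So every vertex on this path satisfies $g-f\mathbf 1>(P\delta,0)$, where $P$ is the product of the matrices applied so far. By (S3), the path reaches clause (7) without repeating a vertex. There $g_1<f$, and hence $(P\delta)_1<0$.

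For the converse, we claim that if $u\in[-\frac12,\frac12]^n$ and $(Pu)_1<0$ for some product $P$, then $\mathsf{Run}$-terms with gap vector $\gamma(f\mathbf 1+(u,0))$ are supported. We use induction on the length of the product.

Take head gaps $g=f\mathbf 1+(u,0)+\varepsilon\mathbf 1$ with $\varepsilon>0$ small. They are positive and lie in an interval of length 1. If the product is empty, then $g_1<f$ and clause (7) applies. If $P=P'P_a$, use (6) with $y_i=(\hat P_a\bar x)_i+c-\varepsilon$. The new $\mathsf{Run}$-term has gap vector
$$\gamma\big(f\mathbf 1+(P_au,0)\big)+2\varepsilon\mathbf 1 .$$
It is supported for small $\varepsilon$, by the induction hypothesis and openness. This proves the claim.

Apply the claim to $u=\delta$. Using (5) with head gap $\beta^J+\varepsilon$ and $y_i=x_1+\kappa_i-\varepsilon$, we see that $\mathsf W_J$-terms with gap $\beta^{J-1}$ are supported. By (4) and openness, $\mathsf W_i$-terms with gap $\beta^{i-1}$ are supported for $i=J,\dots,2$. So the $\mathsf U$-clause with head gap $\beta$ has a supported body, and a solution exists. ∎

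*Proof of Theorem 4.1.* Propositions 3.3 and 4.3 give the first statement.

For the second, build $\Pi$ for the factor $1/2$. Add to $\Gamma_\Pi$ the following rules, with fresh propositions:
$$\neg(\mathit{low}\wedge\mathit{high}),\qquad\exists\Diamond\mathit{low},\qquad(\mathit{low}\vee\mathit{high})\to(\exists X\mathit{low}\wedge\odot X\mathit{high}).$$

Suppose a $\gamma$-discounted automaton has this rule book. At a reachable state labeled *low* or *high*, an action with a *low* successor $q_0$ is dominated by one with a *high* successor $q_1$. With $D$ as in the Introduction, $D(q)>0$ and $D(q)\ge\gamma D(q_0)+\gamma D(q_1)$. Minimizing over these states gives $\gamma\le1/2$. By (S1), a $\gamma$-solution is then also a $\frac12$-solution, so the instance is positive.

Conversely, for a positive instance take the $\frac12$-discounted automaton built in Proposition 3.3. Add states *low* and *high*, and a transition $o_L\to\mathit{low}$ of weight 0. Give both new states three actions: to *low* with weight 0, to *high* with weight 1, and to $o_1$ with weight $1/2$.

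For large $L$, the values of the third action lie in $(0,1)$, so all executions from the new states have values in $[0,2]$. The values of the first action then lie in $[0,1]$. Those of the second lie in $[1,2]$ and include 2. So only the second action is optimal. The rules of $\Gamma_\Pi$ still hold for large $L$. ∎

**Corollary 4.4.** *Over each class in Theorem 4.1, entailment is not recursively enumerable, so it has no sound and complete effective calculus. Moreover, no computable function of a consistent rule book bounds the number of states of the smallest automaton that has it.*

*Proof.* Non-halting reduces to entailment of *false*, which gives the first claim. In the proofs above, an automaton with $k$ states yields a witnessing product of length less than $k$. A computable bound would therefore decide positivity. ∎

## 5 Unconditional Obligations

Our decision procedures use monadic second-order logic (MSO) on infinite trees. By Rabin's theorems [6], an MSO sentence can be translated effectively into a nondeterministic parity tree automaton. Its satisfiability is decidable, and if it is satisfiable, it has a regular model.

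Fix $\Gamma$ and $B$. A *marking* of a frame selects, for each moment and each condition in $\Gamma$ or $B$, some of the actions meeting that condition. It selects at least one whenever possible. Evaluate formulas with marked actions in place of optimal ones, and let $\mathcal L$ be the class of marked frames that have $\Gamma$ but not $B$.

We code frames as trees of fixed degree by ordering siblings and inserting auxiliary nodes. Since MSO can quantify over branches, $\mathcal L$ is effectively MSO-definable. A regular member of $\mathcal L$ is the unfolding of a finite unweighted automaton with marks on its states. Here each state records its position among its siblings, so that distinct children are distinct states.

Entailment fails exactly when some member of $\mathcal L$ can be given values, of the kind allowed, that make the marked actions the optimal ones.

**Theorem 5.1.** *Let $\Gamma$ and $B$ contain only unconditional Oughts. Let $S$ be the set of $\gamma\in(0,1)$ such that $\Gamma$ does not entail $B$ over $\gamma$-discounted automata.*

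*(a) $S$ is $\emptyset$, $(0,1)$, $(0,\gamma^*)$ or $(0,\gamma^*]$, where $\gamma^*$ is algebraic. The case and $\gamma^*$ are computable.*

*(b) If $\Gamma$ entails $B$ over all models, then $S=\emptyset$. Otherwise $S\supseteq(0,1/2]$.*

The example in the Introduction shows that $1/2$ cannot be increased in (b).

### 5.1 From weights to widths

Given a nonnegative function $D$ on states and an action $K$, put $D(K)=\gamma\max D(q')$, where $q'$ ranges over the successors in $K$.

**Lemma 5.2.** *A finite marked automaton has $\gamma$-discounted weights making exactly its marked actions optimal iff there is a function $D\ge0$ such that, at every state $q$:*

- **(W1)** *$D(q)\ge D(K)$ for every action $K$.*
- **(W2)** *If $q$ has unmarked actions, let $b$ be the largest $D(K)$ among them. Then $D(q)>0$, and $D(q)\ge D(K^*)+b$ for some marked $K^*$. Moreover, $D(q)>b$ unless $D(K)=0$ for every marked $K$.*

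*Proof.* Given weights, let $D(q)$ be the supremum minus the infimum of the values from $q$. Each $Z_K$ has diameter at least $D(K)$, which gives (W1).

A strict dominance needs two distinct values, so $D(q)>0$ in (W2). Take $\theta$ and $K^*$ from $(\ast)$. The unmarked actions have values at most $\theta$, and $K^*$ has values at least $\theta$. So $D(q)\ge D(K^*)+b$. A marked $K$ with $D(K)>0$ has $\sup Z_K>\theta$, since otherwise $Z_K\prec Z_{K^*}$. In that case $D(q)>b$.

Conversely, let $D$ be given. At the states where all actions are marked, repeatedly replace $D(q)$ by $\max_KD(K)$. This decreases $D$ to a limit that still satisfies (W1) and (W2). So we may assume $D(q)=\max_KD(K)$ at these states.

For each action at $q$, choose a closed interval $I_K\subseteq[0,D(q)]$ of length $D(K)$ as follows.

- If all actions are marked, center every interval at $D(q)/2$.
- Otherwise, let unmarked intervals start at 0 and marked intervals end at $D(q)$, with one exception. If marked intervals of both zero and positive length occur, put those of length zero at $D(q)-\varepsilon$. Here $\varepsilon>0$ is less than $D(q)-b$ and less than every positive marked length.

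In either case the convex hull of the intervals is $[0,D(q)]$, and no marked interval is dominated. Every unmarked interval is dominated by $I_{K^*}$.

Give each transition in $K$ the weight $\min I_K$. Then the functions $0$ and $D$ solve the Bellman equations for the least and greatest discounted values. These equations have unique solutions, so $Z_K$ has the same infimum and supremum as $I_K$. ∎

### 5.2 Computing the critical discount factor

Code marked frames as ternary trees. A moment has three auxiliary children. They collect, respectively, its successors in a chosen marked action $K^*$, in the other marked actions, and in the unmarked actions. Each collection is a finite tree of auxiliary nodes whose leaves are those successors, with labels recording the partition into actions. Unused positions are filled with dummy nodes.

Attach a nonnegative number to every node. Let a node have number $D$ and its children $D_1,D_2,D_3$.

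- A dummy node imposes no requirement.
- An auxiliary node requires $D\ge\max_iD_i$.
- A moment requires $D\ge\gamma\max_iD_i$. If it has unmarked actions, it also requires $D>0$, $\ D\ge\gamma(D_1+D_3)$, and either $D>\gamma D_3$ or $D_1=D_2=0$.

Each requirement stays true when $D$ increases, or when $\gamma$ or some $D_i$ decreases.

By Lemma 5.2, $\gamma\in S$ iff some tree coding a member of $\mathcal L$ has such a numbering with *finitely many distinct numbers*. Indeed, once the finite set of numbers is fixed, the numbered trees form an MSO-definable class. If that class is nonempty, it has a regular member.

**Lemma 5.3.** *$S$ is effectively first-order definable in $(\mathbb R,+,\cdot,<)$.*

*Proof.* Take a parity automaton for the codes of $\mathcal L$, with priorities $1,\dots,p$. A branch is accepting if its largest recurring priority is even. A *position* is a pair consisting of an automaton state and a nonnegative number. Let $R_i$ be the set of positions of priority $i$.

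We use only sets of positions that are upward closed in the number. For each state, such a set is empty or is an open or closed ray. It is therefore coded by a fixed number of reals, and we can quantify over such sets.

A *partial run* is a ternary tree of positions, possibly with leaves, whose root is not a leaf. Every inner node follows a transition of the automaton and satisfies the requirement of its letter. Every infinite branch is accepting, and only finitely many numbers occur.

Let $F_i(Y)$ be the set of root positions of partial runs whose leaves lie in $Y$ and whose inner nodes, other than the root, have priority at most $i$. It is upward closed, and monotone in $Y$. We show by induction on $i$ that it is definable from $\gamma$ and $Y$. The case $i=0$ concerns a single transition.

*Odd $i$.* Let $Z$ be the least set with $R_i\cap F_{i-1}(Y\cup Z)\subseteq Z$. We claim that $F_i(Y)=F_{i-1}(Y\cup Z)$.

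Put $Z'=R_i\cap F_i(Y)$. A partial run has finitely many distinct leaf positions. Grafting one fixed run for each position in $Z'$ shows that $F_{i-1}(Y\cup Z')\subseteq F_i(Y)$. Hence $Z\subseteq Z'$, which gives one inclusion.

For the other, take a run witnessing membership in $F_i(Y)$. Each branch has finitely many nodes of priority $i$. By well-founded induction, all its inner nodes of priority $i$ have positions in $Z$. Cut the run at the first such nodes below the root.

*Even $i$.* We claim that $F_i(Y)$ is the union of the sets $F_{i-1}(Y\cup Z)$, over all $Z$ that consist of closed rays and satisfy $Z\subseteq R_i\cap F_{i-1}(Y\cup Z)$.

Given a run, take $Z$ to be the upward closure of the finitely many positions at its inner nodes of priority $i$, and cut as before.

Given such a $Z$, fix one run for the endpoint of each ray. Graft these runs repeatedly at leaves in $Z$, raising the number at the root of each graft to that of the leaf. Only finitely many numbers occur. A branch through infinitely many grafts has largest recurring priority $i$, so it is accepting.

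Both descriptions are first-order. Finally, $\gamma\in S$ iff $F_p(\emptyset)$ contains a position with the initial state. ∎

*Proof of Theorem 5.1.* The set $S$ is downward closed, because the requirements survive a decrease of $\gamma$. Lemma 5.3 and Tarski's effective quantifier elimination for the reals [7] then give (a).

For (b), the first statement is immediate. If some model refutes the entailment, then $\mathcal L$ is nonempty and has a regular member. For $\gamma\le1/2$, the constant function $D=1$ satisfies (W1) and (W2) on that automaton. ∎

## 6 Entailment without Discounting

### 6.1 Arbitrary utilities

**Theorem 6.1.** *Entailment over all models of Section 2 is decidable for the full language, with nested Oughts and arbitrary CTL\* conditions.*

We must express in MSO that a marking comes from some function on the possibly uncountable set of histories. The first step replaces dominance by comparisons with two thresholds.

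**Lemma 6.2.** *Suppose values are bounded. Fix a moment and a condition met by some action, and let $O$ be a set of actions meeting it. Then $O$ is the set of optimal actions iff there are reals $\theta\le\theta'$ such that:*

1. *some $K^*\in O$ has $\inf Z_{K^*}\ge\theta$;*
2. *for each $K\in O$, either $Z_K=\{\theta'\}$, or $Z_K$ has values strictly on both sides of $\theta'$;*
3. *for each other $K$ meeting the condition, $\sup Z_K\le\theta$ and $Z_K$ has a value below $\theta'$.*

*Proof.* Assume 1–3. Since $Z_{K^*}$ has a value at least $\theta'$, it dominates every action outside $O$. Suppose $K\in O$ and $Z_K\prec Z_{K'}$. Then $\inf Z_{K'}\ge\theta'$, which forces $Z_{K'}=\{\theta'\}$. This in turn forces $Z_K=\{\theta'\}$, a contradiction.

Conversely, take $\theta$ and $K^*$ from $(\ast)$. If $\sup Z_{K^*}>\theta$, the optimal actions are those with $\sup Z_K>\theta$, and any $\theta'$ slightly above $\theta$ works. Otherwise take $\theta'=\theta$. Every action with infimum $\theta$ then has $Z_K=\{\theta\}$ and is optimal. Any other action has a value below $\theta$, and is optimal iff it also has one above. ∎

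Composing with $\arctan$ lets us assume that values are bounded. Introduce two threshold symbols for each moment and condition. A *certificate* is a member of $\mathcal L$ whose actions are labeled by *demands* following the pattern of Lemma 6.2, with $O$ the marked set.

A *universal* demand says that all values in $Z_K$ are at most, or at least, a given threshold. An *existential* demand says that some value is strictly above, or strictly below, a given threshold. The statement $Z_K=\{\theta'\}$ counts as two universal demands.

Certificates form an MSO-definable class. Entailment fails iff some certificate is *realizable*, meaning that values and thresholds $\theta\le\theta'$ can be chosen to meet its demands.

Each existential demand needs a witnessing history. Unboundedly many witnesses could pass through one moment, which finitely many labels could not record. The next lemma avoids this.

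**Lemma 6.3.** *One can compute a finite set of extra labels and an MSO formula with the following property. For every realization of a certificate with bounded values, the labels can be placed so that the formula assigns a witnessing history to each existential demand.*

*Proof.* We treat demands for a value above a threshold. The others are symmetric and use separate labels.

Partition $H_m$ into *cells* according to which subformulas of the conditions hold at $m/h$. The number of cells at a moment is bounded. The truth of these subformulas at $m/h$ is determined by $m$ and by their truth at the next index along $h$. So each cell at $m$ is a finite disjoint union of cells at children of $m$, and the cells form a forest. For each cell $E$, choose a child cell $\mathit{next}(E)$ with the same supremum of values.

We designate histories from the roots downward. A cell *inherits* those of its histories that were designated at its proper ancestors. If $E$ inherits at most one history, call it *free* and designate some $h_E\in E$. Choose $h_E$ so that its value exceeds every threshold that belongs to an earlier moment and is less than $\sup\mathit{Value}(E)$. There are only finitely many such thresholds.

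By induction, each cell contains at most two histories designated at it or its ancestors. Also, every sequence $E,\mathit{next}(E),\mathit{next}^2(E),\dots$ reaches a free cell. Otherwise the same two distinct histories would lie in all its cells, although they eventually separate.

Now consider a demand that $Z_K$ have a value above $\vartheta$. Some cell $E\subseteq K\cap|\varphi|_m$ at a child of $m$ has supremum above $\vartheta$. Let $E'$ be the first free cell on the $\mathit{next}$-path from $E$. It has the same supremum, so $h_{E'}$ witnesses the demand.

It remains to record these choices. When a history is first designated, give it one of two colors, different from that of the other designated history in its cell, if there is one. At each cell $E$, record:

- which colors start there, and which continue from its parent;
- whether it is free, and if so the color of $h_E$;
- whether it is the $\mathit{next}$ cell of its parent; and
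- which kinds of demand on the preceding action chose it.

This is a bounded amount of information per moment. The witness is found by following $\mathit{next}$ to a free cell and then following one color, which is definable in MSO. ∎

*Proof of Theorem 6.1.* Take a certificate, together with a candidate witness in $K\cap|\varphi|_m$ for each existential demand. Form a directed graph on thresholds and histories. Draw an edge $x\to y$ for each inequality $x\le y$ required by $\theta\le\theta'$ or by a universal demand. Draw a *strict* edge for each inequality $x<y$ required of a witness.

These inequalities have a real solution iff no cycle contains a strict edge. Necessity is clear. For sufficiency, enumerate the countably many strict edges as $a_k\to b_k$ with $k\ge1$, and put
$$V(x)=\sum\{2^{-k}:x\text{ is reachable from }b_k\text{ in zero or more steps}\}.$$
Then $V$ does not decrease along edges. Since $a_k$ is not reachable from $b_k$, we have $V(a_k)<V(b_k)$.

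No edge joins two histories, so each cycle contracts to one on thresholds alone. A threshold is coded by a moment and one of finitely many names. When the witnesses are given by the formula of Lemma 6.3, the contracted edges are MSO-definable by quantifying over the intermediate history. The absence of a cycle with a strict edge is then MSO-definable too.

Thus a single MSO sentence says that the tree is a certificate, that the extra labels define a unique candidate witness for each existential demand, and that no cycle contains a strict edge. It is satisfiable iff entailment fails, so Rabin's theorem applies. ∎

### 6.2 Minimum and long-run average

**Theorem 6.4.** *If all conditions have finite horizon, entailment is decidable over minimum automata and over average automata.*

We use a theorem of Bojańczyk [8]. Given an MSO sentence $\psi$ and an MSO formula $\rho(Y)$, it is decidable whether some labeled infinite binary tree satisfies $\psi$ and has a finite bound on the sizes of the finite sets $Y$ satisfying $\rho$.

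*Proof.* Let $\tau\ge1$ be a common horizon. Each set $K\cap|\varphi|_m$ is a finite union of sets $H_{m'}$, with $m'$ at distance $\tau$ below $m$. Let $\ell(m')$ and $u(m')$ be the infimum and supremum of the values in $H_{m'}$. Every demand then becomes a comparison of a threshold with $\ell(m')$ or $u(m')$, for all or for some of these $m'$.

An *annotation* of a certificate gives each moment its thresholds $\theta\le\theta'$ and three numbers $\ell,u,r$. It must use finitely many distinct numbers overall and satisfy the translated demands. It must have $\ell\le u$, with $\ell(m)$ the minimum of $\ell$ over the children of $m$ and $u(m)$ the maximum of $u$. Finally, it must satisfy the relevant one of the following.

- **(Min)** The number $r$ never increases along a history. On every history, $\ell\le r\le u$ holds from some moment on. Through each $m$ there is a history on which $u$ is constant from $m$ on and $r$ eventually stays equal to $u$. The same holds for $\ell$.
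- **(Avg)** If $\ell(m)<u(m)$, there are two distinct histories through $m$ such that, from $m$ on, $\ell$ is constant on the first and $u$ is constant on the second.

*A refuting automaton gives an annotation.* In a minimum automaton, let $r(m)$ be the least weight seen so far, and the largest weight if $m$ is the root. In an average automaton, $\ell$ and $u$ are the extreme means of reachable cycles, and we put $r=0$.

In both cases $\ell$ and $u$ take finitely many values and are attained by histories. This gives (Min) or (Avg). The proof of Lemma 6.2 lets us take each $\theta$ among the values of $\ell$, and $\theta'\in\{\theta,\theta+\varepsilon\}$ for a single $\varepsilon$.

*An annotation gives a refuting automaton.* Fix the finite set of numbers. By Rabin's theorem we may assume that the annotated tree is regular, so the numbers sit on the states of a finite automaton. We need weights for which $\ell$ and $u$ are the true extremes.

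In the minimum case, give each transition the number $r$ of its target. The value of a history is then its eventual $r$. By (Min), the values in $H_m$ lie in $[\ell(m),u(m)]$ and include both endpoints.

In the average case, $\ell$ and $u$ are monotone along transitions, hence constant on each strongly connected component. Treat the components from the bottom up. Weights between components do not affect values, and a component with no cycle needs no attention.

If a component contains two different simple cycles, put weight 1 on an edge that lies on just one of them, and 0 on all its other edges. The least and greatest cycle means then differ. An affine change of weights makes them $\ell$ and $u$.

If the component is a single cycle and some transition leaves it to a state with the same $u$, give all its edges weight $\ell$. Otherwise give them weight $u$. In the latter case the only history with constant $u$ stays on the cycle. So if $\ell<u$, then (Avg) provides an exit to a state with the same $\ell$. In every case all values lie in $[\ell,u]$ and both endpoints are attained.

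*Deciding whether an annotation exists.* Replace the numbers by labels that record, at each moment, the order among the numbers at that moment and at its $\tau$ nearest ancestors. All the comparisons above are MSO conditions on these labels.

The labels define a graph of weak and strict inequalities on pairs (moment, name of a number). They are realized by finitely many numbers iff the number of strict edges on a path is bounded. For sufficiency, give each vertex the largest number of strict edges on a path ending there.

This bound exists iff two conditions hold. First, no cycle contains a strict edge. Second, there is a bound on the sizes of the finite sets $Y$ of moments such that, for some name $i$, any two distinct vertices of $Y\times\{i\}$ are joined in some direction by a path containing a strict edge. The equivalence follows by applying the pigeonhole principle to the targets of the strict edges on a path. The first condition is MSO-definable, and the second has the form covered by Bojańczyk's theorem. ∎

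## 7 Related Work

**Deontic logic and autonomous systems.** The language, stit automata and the three accumulation functions are those of [1], with semantics from [2]. Later work by the same authors [9] verifies and modifies policies for a given Markov decision process. In our problems the transition system is unknown.

**Decision procedures.** Murakami [10] axiomatized the atemporal dominance Ought and proved it decidable. Lyon and van Berkel [11] gave terminating proof search for atemporal deontic stit logics. Boudou and Lorini [12] decided a temporal stit logic without obligations.

The closest temporal deontic systems are those of van Berkel and Lyon [13] and of Rong and Ding [14]. The first is axiomatized, and attaches utilities to worlds, so that they may vary along a history. The second is decidable, and takes the allowed actions as primitive. Both cover several agents. Theorem 6.1 covers one agent, but it treats conditional Oughts and requires a single utility on histories to explain the obligations at all moments.

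**Undecidability in quantitative verification.** Chodil and Kučera [15] proved finite satisfiability undecidable for probabilistic CTL, a logic with numerical bounds in its syntax. Boker and Hefetz [16] proved containment undecidable for given discounted-sum automata with several discount factors. Theorem 4.1 needs one discount factor and a language without numbers. Blondel and Tsitsiklis [17] earlier used probabilistic automata to show that a growth-rate threshold is undecidable.

**Techniques.** The rounding in Lemma 4.2 is a simultaneous form of expansion in a real base [18]. The inequalities of Lemma 5.2 resemble those of entropy games [19]. Lemma 5.3 adapts the usual fixpoint analysis of parity conditions [20] to runs with finitely many numbers. Abstracting numbers to order labels, and recovering them with the bounding quantifier, follows Carapelle, Kartzow and Lohrey [21].

## 8 Conclusions

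For one agent and finite-horizon conditions, we have classified consistency and entailment for the three accumulation functions of [1]. Both problems are decidable for minimum and long-run average, and undecidable for every rational discount factor. They are also decidable for the full language over arbitrary utilities. For unconditional obligations, the feasible discount factors can be computed exactly.

Theorem 6.1 gives a sound test for a designer of discounted controllers, since an entailment over all models holds over every class of automata. For unconditional rules and $\gamma\le1/2$, Theorem 5.1 shows that the test is complete. With conditions of horizon 2 and rational $\gamma$, no effective test is both sound and complete.

We have not determined the complexity of the decidable cases. We also leave open discounted automata with conditions of horizon 1, fixed irrational discount factors for conditional rules, unbounded conditions for minimum and average automata, and systems of several agents.
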